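\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\eps}{\varepsilon}

\title{A Black-Box Top Two Reduction from Optimal Best Arm Identification to Optimal Regret Minimization, and Back}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jourdan and Degenne proposed to view the Top Two method as a way of turning regret minimizers into best arm identification algorithms.
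In existing versions the regret minimizer only names the leader, while the challenger and the stopping rule are derived from the reward model.
We show that regret minimizers can supply all three.
Our Top Two algorithm never reads a reward.
It lets two black-box policies, one seeking high values and one low values, play against simulated arms, and it counts their pulls.
A uniform bound on their \emph{expected} regret makes it $\delta$-correct, and the usual logarithmic bounds give a non-asymptotic guarantee.
If the policies attain the Lai--Robbins constant, the algorithm attains the Garivier--Kaufmann constant exactly, for any number of arms.
Conversely, an optimal identification algorithm for three arms yields an optimal regret minimizer.
Apart from a simulator, the equivalence only asks that the constants be positive, finite and continuous.
The reduction extends to structured identification problems.
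\end{abstract}

\section{Introduction}

A learner who samples sequentially from unknown distributions (``arms'') usually has one of two goals.
In regret minimization, it should pull sub-optimal arms as rarely as possible.
In fixed-confidence best arm identification (BAI), it should name the best arm, with error at most $\delta$, after as few pulls as possible.
Each problem has an exact asymptotic lower bound \cite{LR85,BK96,GK16}, and matching algorithms have been developed separately for the two, one reward model after another.
The goals conflict, since a policy with small regret explores too little to identify the best arm quickly \cite{BMS11,KG17}.

Top Two algorithms \cite{Russo16} connect the two problems by pairing a \emph{leader}, chosen by a regret minimizer, with a \emph{challenger}.
Jourdan and Degenne \cite{JD23} gave their first non-asymptotic analysis, and suggested that the method converts any regret minimizer into an identification strategy.
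We ask whether this holds in the strongest sense: \emph{does an optimal regret minimizer, used as a black box, already contain everything needed for optimal identification?}
We prove that it does, provided it is available for both rewards and losses and comes with a finite-time bound.

\subsection{Setting and related work}

Let $\cD$ be a class of distributions on a measurable space, and let $\mu:\cD\to(0,1)$ give the \emph{value} of each of them.
The value is typically the mean, mapped to $(0,1)$ by an increasing function, but it may be any functional.
For each dyadic $m\in(0,1)$, we assume that one \emph{reference} $\rho_m\in\cD$ of value $m$ can be simulated.
Depending on the class, $\rho_m$ may be a point mass, a Bernoulli or a Gaussian distribution.
Simulated draws cost computation but no samples.

An instance is $\bnu=(\nu_1,\dots,\nu_K)\in\cD^K$, and $\mu_i:=\mu(\nu_i)$.
An algorithm with stopping time $\tau_\delta$ is \emph{$\delta$-correct} if, on every instance, it stops and returns a sub-optimal arm with probability at most $\delta$.
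In sample complexity statements, arm $1$ is the unique best arm and $\mu_2$ is the second largest value.
For $\theta\in(0,1)$, let
\[
\cK^+(\nu,\theta):=\inf_{\lambda\in\cD:\,\mu(\lambda)>\theta}\KL(\nu,\lambda),\qquad
\cK^-(\nu,\theta):=\inf_{\lambda\in\cD:\,\mu(\lambda)<\theta}\KL(\nu,\lambda).
\]
We call $k=(k^+,k^-)$, with $k^\pm:\cD\times(0,1)\to[0,\infty)$, a \emph{rate pair} if both functions are continuous in $\theta$, $k^+$ is non-decreasing in $\theta$ and positive exactly when $\theta>\mu(\nu)$, and $k^-$ is non-increasing and positive exactly when $\theta<\mu(\nu)$.
For example, $\cK=(\cK^+,\cK^-)$ is a rate pair for one-parameter exponential families and for distributions on $[0,1]$ \cite{J22}.
The characteristic time of a rate pair is
\begin{equation}\label{eq:T}
T_k(\bnu):=\min\Big\{\sum_i x_i \;\Big|\; x\in\mathbb R_+^K,\ \ x_1k^-(\nu_1,\theta)+x_jk^+(\nu_j,\theta)\ge1\ \text{ for all } j\ne1,\ \theta\in(0,1)\Big\}.
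\end{equation}

\begin{lemma}[\cite{KCG16,GK16}]\label{lem:lb}
If a $\delta$-correct algorithm has $\E[\tau_\delta]<\infty$ on $\bnu$, its numbers of pulls satisfy
$\E[N_1]\cK^-(\nu_1,\theta)+\E[N_j]\cK^+(\nu_j,\theta)\ge\log(1/(2.4\delta))$ for all $j\neq 1$ and $\theta$.
\end{lemma}

An identification algorithm is therefore called \emph{optimal} if $\limsup_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\le T^\star(\bnu):=T_\cK(\bnu)$ on all instances with a unique best arm.
Likewise \cite{LR85,BK96}, a regret minimizer is \emph{optimal} if, on every instance, it pulls each sub-optimal arm $j$ at most $(1+o(1))\log(n)/\cK^+(\nu_j,\max_i\mu_i)$ times in expectation over $n$ rounds.
It may know the horizon $n$.

\paragraph{Related work}
Top Two algorithms that give a fixed share $\beta$ to the leader attain the best constant $T^\star_\beta$ compatible with that share \cite{J22,JD23}.
Nguyen and Dam \cite{ND26} prove a sharp non-asymptotic version for Bernoulli arms.
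The constant $T^\star$ is attained by information-directed selection (IDS) for Gaussian arms \cite{You23,QY23}, and by another adaptive rule for exponential families \cite{BJA24}.
Other works interpolate between the two goals \cite{DNCP19,QR24}, or use online learners to solve~\eqref{eq:T} \cite{DKM19}.
For general models, Degenne and Serr\'e \cite{DS26} determine the optimal rates of testing and identification, and attain them with an algorithm built on a sequence of experts.
Regret bounds that hold for every sequence under full information are known to imply concentration inequalities \cite{RS17,OJ24}.
We are not aware of such a conversion from the expected regret of a stochastic bandit policy that preserves the optimal constant.

\paragraph{Shortcomings of the existing conversion}
In \cite{JD23}, correctness and the constant $T^\star_\beta$ come from Gaussian likelihood ratios, so they must be derived again for each new model, however good the leader is.
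The leader must also have small regret with high probability.
As noted there, the usual bounds in expectation do not suffice for that analysis.

\subsection{Contributions}

We propose BBTT (Black-Box Top Two).
It is $\delta$-correct and converts the regret rates $k$ of its black boxes into the sample complexity $T_k(\bnu)\log(1/\delta)$ (Theorem~\ref{thm:asym}).
It also has a bound at every confidence level, of order $H\log H$ in the sum $H$ of the inverse squared gaps (Theorem~\ref{thm:finite}).
Together with a converse, this shows that optimal regret minimization and optimal identification are equivalent under black-box reductions (Theorem~\ref{thm:equiv}), which is our main result.

The same two-armed policies solve structured identification problems (Theorem~\ref{thm:struct}), and the equivalence extends to models where the Kullback--Leibler bounds are not tight (Proposition~\ref{prop:d}).
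A policy for rewards alone is not enough: there is a model with optimal logarithmic regret in which identification is impossible (Proposition~\ref{prop:no}).

\section{Black-box Top Two algorithm}

The algorithm receives two policies for two-armed bandits: $\cA^+$ seeks the arm with the higher value, and $\cA^-$ the arm with the lower one.
If $\cD$ is closed under reflection, $\cA^-$ is $\cA^+$ run on reflected rewards.
Let $N_n^\pm(\nu,m)$ be the number of pulls of $\nu$ when $\cA^\pm$ plays $n\ge 2$ rounds on $(\nu,\rho_m)$, and let $\cG_q:=2^{-q}\mathbb Z\cap(0,1)$.

\begin{property}[Uniform bound]\label{P1}
There is a known function $r\ge0$, with $1+r(n,q)=n^{o(1)}$ for each fixed $q$, such that $\E[n-N_n^\pm(\nu,m)]\le r(n,q)$ whenever $\nu\in\cD$, $m\in\cG_q$ and $\pm(\mu(\nu)-m)\ge2^{-q}$.
\end{property}

\begin{property}[Rates]\label{P2}
For a rate pair $k$, which need not be known, $\limsup_n\E[N^\pm_n(\nu,m)]/\log n\le1/k^\pm(\nu,m)$ whenever $m$ is dyadic and $\pm(\mu(\nu)-m)<0$.
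\end{property}

Both properties bound the expected number of pulls of the wrong arm.
They hold for UCB on $1$-sub-Gaussian rewards, with the Gaussian rates \cite[Theorem 8.1]{LS20}.
They hold with $k=\cK$ on Bernoulli rewards for KL-UCB \cite[Theorem 10.6]{LS20} and for Thompson Sampling \cite{AG12,KKM12}.
In all three cases one can take $r(n,q)=O(16^q\log n)$.
Some finite-time information such as Property~\ref{P1} is unavoidable, since Property~\ref{P2} says nothing about any fixed horizon.

\paragraph{Duels}
Fix a horizon $n$ and a resolution $q$, and let $\eps:=2^{-q}$.
A \emph{duel} of type $(i,m,\pm)$, with $m\in\cG_q$, is a run of $\cA^\pm$ for $n$ rounds on arm $i$ and a simulated $\rho_m$.
If the policy pulls arm $i$ a total of $N$ times, the duel consumes $M:=N+1$ observations of that arm (the last is discarded, so that $M\ge1$).
Its score is
\[
S:=(1-N/n)\log(1+n)-\log(1+r(n,q)).
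\]
The \emph{chain} $(i,m,\pm)$ plays such duels one after another, on successive observations of arm $i$ and with its own randomness.
It pauses whenever it needs an observation that has not yet been collected.
All chains of an arm read the same observations, so additional chains cost no samples.
Let $Y_i^\pm(m)\ge0$ be the running maximum of the total score of the completed duels.
Define
\[
Z_i^+(\theta):=\max_{m\in\cG_q:\,m\le\theta-\eps}Y_i^+(m),\qquad
Z_i^-(\theta):=\max_{m\in\cG_q:\,m\ge\theta+\eps}Y_i^-(m),
\]
with $\max\emptyset=0$.
These measure the evidence against $\mu_i\ge\theta$ and against $\mu_i\le\theta$.
The transportation cost is
\begin{equation}\label{eq:W}
W(i,j):=\min_{\theta\in(0,1)}\{Z_i^-(\theta)+Z_j^+(\theta)\}.
\end{equation}

\paragraph{Stopping and recommendation rules}
BBTT runs trials $s=0,1,\dots$, each with fresh observations and its own $(n,q)$.
It stops and returns $i$ as soon as
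\begin{equation}\label{eq:stop}
\min_{j\ne i}W(i,j)\ge c_s:=y_s+\log(2+2y_s),\qquad\text{where } y_s:=\log(K4^q2^{s+1}/\delta).
\end{equation}

\begin{lemma}\label{lem:correct}
Under Property~\ref{P1}, the rule~\eqref{eq:stop} is $\delta$-correct, however the arms are sampled.
\end{lemma}

\paragraph{Sampling rule}
Trial $0$ uses the arm with the most evidence as leader, and the arm with the smallest transportation cost as challenger.
It divides each round between them in proportion to their contributions to~\eqref{eq:W}, which is the IDS rule of \cite{You23}.
This trial gives the exact constant.
The later trials use a UCB leader and doubling budgets, and they give the non-asymptotic bound.
In Algorithm~\ref{alg}, ties are broken by a fixed rule, and $q=1$ if no positive integer meets the stated conditions.

\begin{algorithm}[t]
\caption{BBTT}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta$, policies $\cA^\pm$, function $r$, integer $b\ge1$. Set $\ell=3+\log(1/\delta)$ and $t_0=\lceil\ell\log\ell\rceil$.
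\STATE Check~\eqref{eq:stop} after every pull.
\STATE \textbf{Trial $0$} (abandoned after $t_0$ pulls). Set $n=\lceil\ell^{1/20}\rceil$, take the largest $q$ with $2^q\le n$ and $1+r(n,q)\le n^{1/q}$, and set $x_i=\lceil\sqrt\ell\rceil$ for all $i$.
\LOOP
\STATE Pull each arm $i$ until it has $\lceil x_i\rceil$ observations.
\STATE Let $B$ maximize $\min_{j\ne B}W(B,j)$, let $C\neq B$ minimize $W(B,C)$, and let $\theta$ attain $W(B,C)$.
\STATE Set $\beta=Z_B^-(\theta)/W(B,C)$, with $0/0=1/2$. Add $\beta$ to $x_B$ and $1-\beta$ to $x_C$.
\ENDLOOP
\STATE \textbf{Trial $s=1,2,\dots$} Set $n=2^{bs}$ and take the largest $q\le s$ with $1+r(n,q)\le n^{1/4}$.
\FOR{$2^s$ rounds}
\STATE Let $U_i=\min\{\theta: Z_i^+(\theta)\ge c_s\}$, or $1$ if there is no such $\theta$. Pull the two arms with the largest $U_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost}
An observation completes at most one duel in each of the fewer than $2^{q+1}$ chains of its arm.
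Trial $0$ thus makes $O(\ell^{1/10})$ black-box steps per observation and per arm initialized.
For fixed $b$, the total number of steps is polynomial in $K$, $\tau_\delta$ and $\log(1/\delta)$.

\subsection{Sample complexity upper bound}

\begin{theorem}\label{thm:asym}
Under Properties~\ref{P1} and~\ref{P2}, BBTT is $\delta$-correct and, on every instance with a unique best arm,
\[
\limsup_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}\le T_k(\bnu).
\]
\end{theorem}

Sub-optimal arms may be tied.
With UCB as black box, $T_k$ is the Gaussian characteristic time.
With Thompson Sampling on Bernoulli arms, the same wrapper attains the Bernoulli one.

\paragraph{Non-asymptotic upper bound}
The next bound is stated in terms of the mistakes that the policies make at finite horizons.
Its condition on $b$ can be met whenever $r(n,q)=2^{O(q)}\log n$.

\begin{theorem}\label{thm:finite}
Assume Property~\ref{P1} and $1+r(2^{bs},s)\le2^{bs/4}$ for all $s\ge1$.
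Let $m'<m$ be points of $\cG_p\cap(\mu_2,\mu_1)$, and let $\cH$ satisfy
\begin{equation}\label{eq:H}
K+\E[N_n^-(\nu_1,m)]+\sum_{j\ne1}\E[N_n^+(\nu_j,m')]\le\cH\log n\qquad\text{for all }n\ge2.
\end{equation}
Then, for a universal constant $C_0$ and all $\delta\in(0,1)$,
\[
\E[\tau_\delta]\le t_0+C_0\big(b\cH\log(b\cH/\delta)+2^p\big).
\]
\end{theorem}

Suppose that an arm which is wrong by $D$ is pulled at most $A\log(n)/D^2$ times in expectation, as for UCB and KL-UCB.
Let $\Delta_j:=\mu_1-\mu_j$ and $H:=\Delta_2^{-2}+\sum_{j\ne1}\Delta_j^{-2}$.
Choose $2^{-p}\in(\Delta_2/8,\Delta_2/4]$, and take $m',m$ in the middle half of $[\mu_2,\mu_1]$.
Then $\cH=(16A+2)H$ is admissible, and
\[
\E[\tau_\delta]=O_{A,b}\big(H\log(H/\delta)+\ell\log\ell\big).
\]

\paragraph{Equivalence}
Identifying the worst arm is BAI for the value $1-\mu$.

\begin{theorem}\label{thm:equiv}
If $\cK$ is a rate pair, the following are equivalent.
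\begin{enumerate}
\item[(i)] Some policies $\cA^\pm$ satisfy Property~\ref{P1}, and Property~\ref{P2} with $k=\cK$.
\item[(ii)] For every $K$, there are optimal $\delta$-correct algorithms for the best arm and for the worst arm.
\item[(iii)] Such algorithms exist for $K=3$.
\item[(iv)] For every $K$, there are optimal regret minimizers for $\mu$ and for $1-\mu$, which satisfy Property~\ref{P1} for some $r$ when $K=2$.
\end{enumerate}
Each implication is a black-box reduction that passes observations on without reading them.
\end{theorem}

\paragraph{Comparison with existing upper bounds}
Table~\ref{tab} compares BBTT with algorithms written for a specific model.
With UCB as black box, it improves on both guarantees of TTUCB for means in a bounded range.
It does not reach the gap-entropy bound of \cite{AKL26}, which is sharper at fixed $\delta$ on the sub-Gaussian class but holds only up to a constant factor.

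\begin{table}[t]
\centering
\caption{Expected sample complexity, where $\mathrm{Ent}$ is the gap entropy. The last entry assumes the bound $A\log(n)/D^2$ on the black boxes.}\label{tab}
\begin{tabular}{llll}
\toprule
Algorithm & Model used & Factor of $\log(1/\delta)$ & Fixed $\delta$\\
\midrule
LUCB1 \cite{KTAS12} & bounded & $O(H)$ & $O(H\log H)$\\
Gap entropy \cite{AKL26} & sub-Gaussian & $O(H)$ & $O(H(1+\mathrm{Ent})+\Delta_2^{-2}\log\log\Delta_2^{-1})$\\
TTUCB \cite{JD23} & Gaussian & $T^\star_\beta$ & $O((H\log H)^\alpha)$, $\alpha>1$\\
TTTS-IDS \cite{QY23} & Gaussian & $T^\star$ & --\\
AT2 \cite{BJA24} & exponential family & $T^\star$ & --\\
\textbf{BBTT} & simulator only & $T_k$ ($T^\star$ if $k=\cK$) & $O(H\log H)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of the reduction}

\subsection{Proof sketch of Theorem~\ref{thm:equiv}}

The key observation is that \emph{normalized regret is an e-value}, that is, a non-negative variable with expectation at most one under a null hypothesis \cite{RGVS23}.
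If arm $i$ is better than the reference by at least $\eps$, every pull of the reference is a mistake.
Property~\ref{P1} then says that $(1+n-N)/(1+r)$ has expectation at most one.
E-values from successive duels can be multiplied, so a bound in expectation is all we need.

If arm $i$ is worse than the reference, the same e-value is $n^{1-o(1)}$, and obtaining it consumes only about $\log(n)/k^+(\nu_i,m)$ observations.
Evidence therefore grows at rate $k^+(\nu_i,m)$ per observation.
The remaining pulls, which make regret minimizers slow at identification, go to a simulated arm and are free.

IDS then balances the evidence between the arms.
The rates come from a black box and need not be convex or smooth in $\theta$, so we cannot use first-order optimality conditions.
Lemma~\ref{lem:ids} uses a relative entropy potential instead.

For the converse, we run the identification algorithm on a real arm and two better references $\rho_m$, $\rho_{m'}$ with $m'<m$.
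Separating the references forces it to pull $\rho_m$ many times.
If it is optimal, it can then afford only $(1+o(1))\log(1/\delta)/\cK^+(\nu,m')$ pulls of the real arm.
This is an optimal one-sided test, and such tests give an optimal index policy.

\subsection{Beyond best arm identification}\label{sec:struct}

Suppose that $(\mu_i)_i$ lies in a known set $\Theta\subseteq(0,1)^K$, and that we must find $a^\star((\mu_i)_i)$ for a non-constant map $a^\star$ from $\Theta$ to a finite set.
This covers top-$k$ identification, thresholding, and linear or Lipschitz structure.
Let $\mathrm{Alt}(a):=\{\theta\in\Theta:a^\star(\theta)\ne a\}$.
Define $T_k(\bnu)$ as in~\eqref{eq:T}, with the constraints
\[
\textstyle\sum_ix_i\,(k^++k^-)(\nu_i,\theta_i)\ge1\qquad\text{for all }\theta\in\mathrm{Alt}(a^\star((\mu_i)_i)).
\]

\begin{theorem}\label{thm:struct}
Under Properties~\ref{P1} and~\ref{P2}, a black-box algorithm is $\delta$-correct for this problem and satisfies $\limsup_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\le T_k(\bnu)$ whenever $T_k(\bnu)<\infty$.
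\end{theorem}

For $k=\cK$, this matches the change-of-measure lower bound when $(\cK^++\cK^-)(\nu,\theta)$ is the infimum of $\KL(\nu,\lambda)$ over $\mu(\lambda)=\theta$.
That is the case for exponential families and bounded distributions.
The algorithm minimizes over $\mathrm{Alt}(a)$, which can be expensive.

\subsection{Generic reward models}

In an arbitrary class, the right benchmark can be smaller than $\cK$.
Let $d^+(\nu,\theta)$ be the supremum of $u^{-1}\E_{\nu^{\otimes u}}[\log F]$ over integers $u\ge1$ and functions $F$ with bounded logarithm such that $\E_{\lambda^{\otimes u}}[F]\le1$ for all $\lambda\in\cD$ with $\mu(\lambda)>\theta$.
Define $d^-$ symmetrically.
The Donsker--Varadhan inequality gives $d^\pm\le\cK^\pm$.
Rates defined through blocks of observations also appear in \cite{DS26}.
We need a lower bound on the pulls of each arm, and its counterpart for regret.

\begin{proposition}\label{prop:d}
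Suppose that $d=(d^+,d^-)$ is a rate pair.
\emph{(a)} Properties~\ref{P1} and~\ref{P2} imply $k^\pm\le d^\pm$.
\emph{(b)} For $\delta$-correct algorithms, every finite limit point of $(\E[N_i]/\log(1/\delta))_i$ as $\delta\to0$ satisfies the constraints in~\eqref{eq:T} for $d$.
\emph{(c)} Theorem~\ref{thm:equiv} holds with $d$ replacing $\cK$, in its statement and in both definitions of optimality.
\end{proposition}

A guarantee for rewards alone cannot be converted by any method.

\begin{proposition}\label{prop:no}
Let $\cD$ consist of the distributions on $(-\infty,1]$ with mean below $1$ and a moment generating function that is finite near $0$, ordered by their means.
An optimal regret minimizer exists.
However, on any instance with a unique best arm, every $\delta$-correct algorithm stops with probability at most $2\delta$.
\end{proposition}

\begin{proof}
The first claim is due to Honda and Takemura \cite{HT15}.
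The second is the argument of Bahadur and Savage \cite{BS56}.
Mix $\nu_1$ with an atom of mass $p$ at $-1/p^2$.
For small $p$, arm $1$ is no longer best, so $\bP_{\bnu}(\tau_\delta\le t,\text{ output }1)\le\delta+tp$.
Let $p\to0$ and then $t\to\infty$.
The other outputs are wrong, and have total probability at most $\delta$.
\end{proof}

\subsection{Adaptive proportions}

BBTT adapts $\beta$ in order to reach $T^\star$ instead of $T^\star_{1/2}$.
For Gaussian arms with unit variance, the largest possible gain was conjectured in \cite{JD23}, where it is shown to be attained when all sub-optimal arms are tied.
We confirm the conjecture.

\begin{proposition}\label{prop:ratio}
For Gaussian arms with unit variance, $T^\star_{1/2}\le 2K(1+\sqrt{K-1})^{-2}\,T^\star$.
\end{proposition}

\section{Conclusion}

Given simulated references, optimal regret minimization with a uniform bound is equivalent to optimal identification, when each is required for both high and low values.
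A Top Two algorithm performs the conversion using only bounds in expectation.

The result is structural, and we make no claim about empirical performance: the parameters of trial $0$ were chosen for the proof, and convergence to $T_k$ may be slow.
Finding a black-box reduction that also preserves second-order terms remains open.

\appendix

\section{Outline}

Appendix~\ref{app:conc} proves correctness.
Appendix~\ref{app:finite} proves Theorem~\ref{thm:finite}, and Appendix~\ref{app:asym} proves Theorems~\ref{thm:asym} and~\ref{thm:struct}.
Appendix~\ref{app:conv} contains the converse, and Appendix~\ref{app:char} proves Propositions~\ref{prop:d} and~\ref{prop:ratio}.

Throughout, each arm has an infinite i.i.d.\ sequence of observations in each trial, and a pull reveals the next one.
A chain is a function of that sequence and of its own randomness.
Since $M$ is a stopping time, the pairs $(S,M)$ of the successive duels of a chain are i.i.d.
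Chains of different arms are independent.

\section{Concentration}\label{app:conc}

Call the chain $(i,m,\pm)$ \emph{null} if $\pm(\mu_i-m)\ge\eps$.

\begin{lemma}\label{lem:null}
Under Property~\ref{P1}, the total score of a null chain ever reaches $y\ge0$ with probability at most $e^{-y}$.
If $\mu_i<\mu_j$, then $W(i,j)$ ever reaches $y$ in a given trial with probability at most $4^q(1+y)e^{-y}$.
\end{lemma}

\begin{proof}
By convexity, $(1+n)^{1-N/n}\le1+n-N$.
Property~\ref{P1} thus gives $\E[e^S]\le1$ for a null chain, and Ville's inequality gives the first claim.

Next, $W(i,j)\le Z_i^-(\mu_j)+Z_j^+(\mu_j)$.
Each term is either zero or the value $Y$ of a null chain, which leaves at most $2^q$ possibilities for each.
For each of the at most $4^q$ pairs, the two suprema over time are independent and stochastically smaller than standard exponential variables.
Their sum reaches $y$ with probability at most $(1+y)e^{-y}$.
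\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Fix a best arm $j$.
An error in trial $s$ requires $W(i,j)\ge c_s$ for some $i$ with $\mu_i<\mu_j$.
Since $\log(2+2y_s)\le1+y_s$, we have $(1+c_s)e^{-c_s}\le e^{-y_s}$.
The error probability of trial $s$ is therefore at most $K4^qe^{-y_s}=2^{-s-1}\delta$, and these sum to $\delta$.
\end{proof}

\section{Non-asymptotic analysis}\label{app:finite}

\begin{lemma}\label{lem:trial}
Assume Property~\ref{P1}, and let $m',m,p,\cH$ be as in Theorem~\ref{thm:finite}.
Consider a trial $s\ge1$ with $q\ge p+1$, $1+r(n,q)\le n^{1/4}$ and
\begin{equation}\label{eq:s}
2^s\ge16\,\cH\,\big(2\log(\cH/\delta)+9bs\big).
\end{equation}
If this trial is reached, it ends without an answer with probability at most $1/4$.
\end{lemma}

\begin{proof}
Let $\theta=(m+m')/2$, so that $m'\le\theta-\eps$ and $m\ge\theta+\eps$.
Let $V_1$ be the number of observations after which $Y_1^-(m)\ge c_s$.
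For $j\ne1$, let $V_j$ be the number after which $Y_j^+(m')\ge c_s$.

By~\eqref{eq:H} and~\eqref{eq:s}, each of these $K$ chains has $\E[N]\le\cH bs\le n/4$, and hence $\E[S]\ge\frac12\log n$.
Scores are at most $\log(1+n)$.
Wald's identity, applied to $S$ and then to $M$, gives
\[
\sum_i\E[V_i]\le\frac{c_s+\log(1+n)}{\frac12\log n}\,\cH\log n\le2\cH\big(2\log(\cH/\delta)+9bs\big)\le\frac{2^s}{8}.
\]
The second step uses $c_s\le2y_s+1$, $q\le s$, and $K\le\cH$, which follows from~\eqref{eq:H} at $n=2$.

All chains in $Z_1^+(\theta)$ are null.
Except with probability $2^qe^{-c_s}\le1/8$, we therefore have $U_1>\theta$ throughout the trial.
On this event we argue as for LUCB \cite{KTAS12}.
Consider a round that starts before the algorithm stops.
\begin{itemize}
\item If some $j\ne1$ has $U_j>\theta$, both pulled arms have an index above $\theta$. One of them is an arm $j'\ne1$, and it has fewer than $V_{j'}$ observations.
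\item Otherwise arm $1$ is pulled, and $Z_j^+(\theta)\ge c_s$ for all $j\ne1$. If also $Z_1^-(\theta)\ge c_s$, monotonicity in $\theta$ would give $W(1,j)\ge c_s$ for all $j\neq 1$, and the algorithm would have stopped. So arm $1$ has fewer than $V_1$ observations.
\end{itemize}
There are thus at most $\sum_iV_i$ such rounds.
By Markov's inequality, this exceeds $2^s$ with probability at most $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If the conditions of Lemma~\ref{lem:trial} hold for all $s\ge s_0$, the expected number of pulls in the trials $s\ge1$, given that trial $1$ is reached, is at most
\begin{equation}\label{eq:geom}
\sum_{s\le s_0}2^{s+1}+\sum_{u\ge1}4^{-u}2^{s_0+u+1}\le6\cdot2^{s_0}.
\end{equation}
The assumption on $b$ gives $q=s$ in trial $s$.
We can therefore take $2^{s_0}=O(b\cH\log(b\cH/\delta)+2^p)$.
Trial $0$ adds at most $t_0$ pulls.
\end{proof}

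\section{Asymptotic analysis}\label{app:asym}

\subsection{Convergence of information-directed selection}

The next lemma is deterministic.
Its potential is the one used for multiplicative portfolio updates \cite{Cover84,OLL17}.
The passage from averages to the last iterate follows an idea of \cite{SZ13}.

\begin{lemma}\label{lem:ids}
Let $\mathcal V\subset\mathbb R_+^K$ be finite and non-empty, $G(x):=\min_{v\in\mathcal V}\langle v,x\rangle$, and let $\gamma$ be the maximum of $G$ on the simplex.
Let $\eta\in(0,\gamma)$ and let $K/\eta\le t_1<t_2$ be integers.
Start from $x_{t_1}=(t_1/K,\dots,t_1/K)$.
For $t_1\le t\le t_2$, let $x_{t+1}=x_t+z_t/W_t$, where $z_t\in\mathbb R_+^K$ and $W_t:=\sum_iz_{t,i}>0$.
Assume that, for some $v_t\in\mathcal V$,
\[
z_{t,i}\ge(v_{t,i}-\eta)x_{t,i}\ \text{ for all }i,\qquad\text{and}\qquad W_t\le G(x_t)+\eta t.
\]
Let
\[
Q:=\frac{1+\eta}{\gamma-\eta}\Big(1+\frac{\log K}{\log(t_2/t_1)}\Big),\qquad R:=2\eta(Q+1)(2Q+3)(1+\log t_2).
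\]
If $R\le1$, then $t_2/W_{t_2}\le Q+R$.
\end{lemma}

\begin{proof}
Note that $\sum_i x_{t,i}=t$.
Let $u_t:=t/W_t$, $\Lambda_s:=\sum_{t=s}^{t_2}1/t$ and $\bar u_s:=\Lambda_s^{-1}\sum_{t=s}^{t_2}u_t/t$.
The relative increment $y=z_{t,i}/(W_tx_{t,i})$ lies in $[0,\eta]$, so $y\le(1+\eta)\log(1+y)$.
For $w$ in the simplex, it follows that
\[
\frac{G(w)-\eta}{W_t}\le\sum_iw_i\frac{z_{t,i}}{W_tx_{t,i}}\le(1+\eta)\sum_iw_i\log\frac{x_{t+1,i}}{x_{t,i}}.
\]
Sum over $s\le t\le t_2$.
Since relative entropy is non-negative,
\[
\sum_iw_i\log\frac{x_{t_2+1,i}}{x_{s,i}}\le\log\frac{t_2+1}{s}+\KL(w,x_s/s)\le\Lambda_s+\KL(w,x_s/s).
\]
We obtain
\begin{equation}\label{eq:pot}
(G(w)-\eta)\,\bar u_s\le(1+\eta)\big(1+\KL(w,x_s/s)/\Lambda_s\big).
\end{equation}

Taking $s=t_1$ and a maximizer $w$ of $G$ gives $\bar u_{t_1}\le Q$.
Taking $w=x_s/s$, for which $G(w)\ge1/u_s-\eta$, gives $\bar u_s/u_s\le1+\eta(1+2\bar u_s)$.
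Hence $\bar u_s-u_s\le\eta\bar u_s(1+2\bar u_s)$.
For $s<t_2$, we have $\Lambda_{s+1}\ge(t_2-s)/t_2$, and therefore
\[
\bar u_{s+1}=\bar u_s+\frac{\bar u_s-u_s}{s\Lambda_{s+1}}\le\bar u_s+\eta\bar u_s(1+2\bar u_s)\Big(\frac1s+\frac1{t_2-s}\Big).
\]
The last factor sums to at most $2(1+\log t_2)$.
By induction, $\bar u_s\le Q+R\le Q+1$ for all $s$.
Finally, $u_{t_2}=\bar u_{t_2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}\label{app:main}

Fix $\bnu$, write $T:=T_k(\bnu)$, and let $\delta\to0$.
In trial $0$, we have $n\to\infty$ and, by Property~\ref{P1}, $q\to\infty$.
Hence $\log(1+r(n,q))\le q^{-1}\log n$ for small $\delta$, and $c_0=(1+o(1))\log(1/\delta)$.
For each chain, let $\kappa^\pm_i(m):=\max\{\E[S]/\E[M],0\}$.
Define $\bar\kappa_i^\pm(\theta)$ from $\kappa_i^\pm$ in the same way as $Z_i^\pm$ is defined from $Y_i^\pm$.

\paragraph{Limiting rates}
Fix a dyadic $m>\mu_i$.
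By Property~\ref{P2}, the chain $(i,m,+)$ has $\E[S]=(1-o(1))\log n$ and $\E[M]\le(1+o(1))\log(n)/k^+(\nu_i,m)$.
So $\liminf\kappa_i^+(m)\ge k^+(\nu_i,m)$.

For $A>0$, the function $f=\min\{k^+(\nu_i,\cdot),A\}$ is bounded, monotone and continuous, hence uniformly continuous.
Given $\zeta>0$, there are thus $\eps_0>0$ and finitely many dyadic points in $(\mu_i,1)$ with the following property: for each $\theta$ with $f(\theta)>\zeta$, one of them satisfies $m\le\theta-\eps_0$ and $f(m)\ge f(\theta)-\zeta$.
This and the symmetric argument show that, uniformly in $\theta$,
\begin{equation}\label{eq:unif}
\bar\kappa_i^\pm(\theta)\ge\min\{k^\pm(\nu_i,\theta),A\}-o(1).
\end{equation}

For $j\ne1$ and $\theta\in(0,1)$, consider the vector with coordinate $1$ equal to $\bar\kappa_1^-(\theta)$, coordinate $j$ equal to $\bar\kappa_j^+(\theta)$, and all others zero.
Let $\mathcal V$ be the finite set of these vectors, and define $G$ and $\gamma$ as in Lemma~\ref{lem:ids}.
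Let $x^\star$ attain~\eqref{eq:T}, and let $A:=\max\{1/x_i^\star:x^\star_i>0\}$.
Truncating $k$ at $A$ leaves $x^\star$ feasible.
So~\eqref{eq:unif} gives $G(x^\star)\ge1-o(1)$, and $\liminf\gamma\ge1/T$.

\paragraph{Linear growth of the evidence}
Let $\eta:=\ell^{-1/10}$.
Fix a chain and let $\kappa':=\E[S]/\E[M]$.
The variables $S-\kappa'M$ are i.i.d.\ and centered, with absolute value at most $(n+2)\log(1+n)\le2n^2$.
By the maximal Hoeffding inequality, their first $u$ partial sums lie in $[-\eta u/4,\eta u/4]$, except with probability $2\exp(-\eta^2u/(128n^4))$.
For $u\ge\sqrt\ell$, this probability is $\exp(-\Omega(\ell^{1/10}))$.

With $v\le u$ observations, at most $u$ duels are complete, and they have consumed between $v-n$ and $v$ observations.
On the event above, the total score is then within $\eta u/4+2n^2$ of $\kappa'v$.
Its running maximum after $u$ observations is thus within the same distance of $u\max\{\kappa',0\}$.

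Take a union bound over the chains and over $\sqrt\ell\le u\le t_0$.
Since $n^2=o(\eta\sqrt\ell)$, whenever arm $i$ has $\lceil x_i\rceil$ observations in trial $0$,
\begin{equation}\label{eq:lin}
|Z_i^\pm(\theta)-x_i\bar\kappa_i^\pm(\theta)|\le\eta x_i\qquad\text{for all }\theta,
\end{equation}
except with probability $\exp(-\Omega(\ell^{1/10}))$.
Let $\mathcal E$ be the event that~\eqref{eq:lin} holds and that $W(i,1)<\ell^{1/4}$ at all times for all $i\ne1$.
By Lemma~\ref{lem:null}, $\bP(\mathcal E^c)\le\exp(-\Omega(\ell^{1/10}))$.

\paragraph{Stopping in trial $0$}
Work on $\mathcal E$, and let the sampling rule continue without stopping.
Index its iterations by $t=\sum_ix_i$, starting from $t_1:=K\lceil\sqrt\ell\rceil$.
At $t_1$, inequality~\eqref{eq:lin} gives $\min_{j\ne1}W(1,j)\ge t_1(\gamma/K-\eta)>\ell^{1/4}$.
Costs never decrease, so the leader is always arm $1$.

Let $z_t$ have coordinates $Z_1^-(\theta)$ and $Z_C^+(\theta)$ at the leader and the challenger, and zero elsewhere.
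Then $W_t=\min_{j\ne1}W(1,j)$, and~\eqref{eq:lin} gives both assumptions of Lemma~\ref{lem:ids}.
Fix $\zeta>0$ and let $t_2:=\lceil(T+\zeta)c_0\rceil$, so that $t_2+K\le t_0$ for small $\delta$.
We have $t_2/t_1\to\infty$ and $\eta\log t_2\to0$.
Hence $\limsup Q\le T$ and $R\to0$, which gives $W_{t_2}\ge c_0$ for small $\delta$.
Thus $\tau_\delta\le t_2+K$ on $\mathcal E$.

\paragraph{Later trials}
Fix dyadic points $m'<m$ in $(\mu_2,\mu_1)$.
By Property~\ref{P2}, some finite $\cH$ satisfies~\eqref{eq:H}.
By Property~\ref{P1}, the first two conditions of Lemma~\ref{lem:trial} hold for all $s$ beyond a constant that does not depend on $\delta$.
By~\eqref{eq:geom}, the trials $s\ge1$ use $O(\ell)$ pulls in expectation if they are reached.
They are independent of trial $0$, so
\[
\E[\tau_\delta]\le t_2+K+\bP(\mathcal E^c)\,(t_0+O(\ell))=(T+\zeta+o(1))\log(1/\delta).
\]
Letting $\zeta\to0$ and using Lemma~\ref{lem:correct} concludes the proof.\qed

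\subsection{Proof of Theorem~\ref{thm:struct}}

We modify trial $0$, for an error level $\delta'$.
Let $Z_i:=\max\{Z_i^+,Z_i^-\}$ and $W(a):=\min_{\theta\in\mathrm{Alt}(a)}\sum_iZ_i(\theta_i)$.
The leader $a$ maximizes $W$, and the challenger $\theta$ attains $W(a)$.
Each $x_i$ increases by $Z_i(\theta_i)/W(a)$, or by $1/K$ if $W(a)=0$.
The trial returns $a$ when $W(a)$ reaches $Kq\log2$ plus the $(1-\delta')$-quantile of the Gamma$(K,1)$ distribution.
This threshold is $(1+o(1))\log(1/\delta')$.

A wrong answer has $W(a)\le\sum_iZ_i(\mu_i)$.
Each term is a maximum over at most $2^q$ null chains, and different arms are independent.
By Lemma~\ref{lem:null}, the supremum of the sum over time is stochastically smaller than $Kq\log2$ plus a Gamma$(K,1)$ variable.
So the error probability is at most $\delta'$.
Moreover, wrong answers keep $W(a)<\ell^{1/4}$, except with probability $\exp(-\Omega(\ell^{1/4}))$.

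Let $\mathcal V$ be the set of vectors $(\max\{\bar\kappa_i^+(\theta_i),\bar\kappa_i^-(\theta_i)\})_i$, where $\theta$ ranges over the alternatives to the correct answer.
Since $\max\{k^+,k^-\}=k^++k^-$, inequality~\eqref{eq:unif} again gives $\liminf\gamma\ge1/T_k(\bnu)$.
Inequality~\eqref{eq:lin} again shows that the leader is correct and that Lemma~\ref{lem:ids} applies.
For fixed $\zeta>0$ and small $\delta'$, the trial therefore stops within $(T_k(\bnu)+\zeta)\log(1/\delta')$ pulls, except with probability $\exp(-\Omega(\ell^{1/10}))$.

Repeat this trial on fresh observations, with $\delta'=(\delta/2)^{2^s}$ for $s=0,1,\dots$.
The error levels sum to at most $\delta$.
From one trial to the next, $\ell$ at most doubles, so the expected cost beyond $(T_k(\bnu)+\zeta)\log(2/\delta)$ is $o(1)$.\qed

\section{From identification to regret minimization}\label{app:conv}

We prove Theorem~\ref{thm:equiv}.
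Theorem~\ref{thm:asym}, applied to $\mu$ and to $1-\mu$, gives (i)$\Rightarrow$(ii).
The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i) are immediate.
By symmetry, it suffices to prove (iii)$\Rightarrow$(iv) for $\mu$.
Let $(\mathcal B_\delta)_\delta$ be optimal and $\delta$-correct for three arms.

\begin{lemma}\label{lem:three}
Let $\mu(\nu)<m'<m$, with $m',m$ dyadic.
On $(\rho_m,\rho_{m'},\nu)$, the number $N_3$ of pulls of $\nu$ by $\mathcal B_\delta$ satisfies $\limsup_{\delta\to0}\E[N_3]/\log(1/\delta)\le1/\cK^+(\nu,m')$.
\end{lemma}

\begin{proof}
The vector $(\E[N_i]/\log(1/\delta))_i$ is bounded as $\delta\to0$.
Let $x$ be a limit point.
It is feasible in~\eqref{eq:T} by Lemma~\ref{lem:lb}, and it is a minimizer because $\mathcal B_\delta$ is optimal.
Since $\cK^+(\rho_{m'},m')=0$, the constraint for $j=2$ and $\theta=m'$ gives $x_1\cK^-(\rho_m,m')\ge1$.
By monotonicity, the constraints for $j=3$ and $\theta\le m'$ then hold whatever $x_3$ is.
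Those for $\theta>m'$ hold with $x_3=1/\cK^+(\nu,m')$.
A minimizer cannot have a larger $x_3$.
\end{proof}

\paragraph{Index policy}
As in \cite{LR85}, we turn upper confidence bounds into a policy.
For horizon $n$, take the largest $q\ge0$ with $4^q\le\max\{1,\sqrt{\log n}\}$.
For each arm $i$ and each pair $m'<m$ in $\cG_q$, run a copy $(i,m',m)$ of $\mathcal B_{1/n}$ on $(\rho_m,\rho_{m'},\nu_i)$.
The copy reads the observations of arm $i$, pauses when it has none left, and is abandoned after $n^2$ steps.
The index of arm $i$ is the smallest $m$ such that some copy $(i,m',m)$ has returned $\rho_m$, and it is $1$ if there is none.
In each round, the policy pulls an arm with the largest index.

\paragraph{Regret}
Let $i^\star$ be a best arm, let $j$ be sub-optimal, and fix dyadic points with $\mu_j<m'<m<\mu_{i^\star}$.
For large $n$, both lie in $\cG_q$.
By $1/n$-correctness, the index of $i^\star$ stays at least $\mu_{i^\star}$, except with probability $4^q/n$.
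The copy $(j,m',m)$ has expected duration $O(\log n)$.
Given enough observations, it returns $\rho_m$ within $n^2$ steps, except with probability $1/n+O(\log n)/n^2$.

Outside these two events, arm $j$ is never pulled after that copy has received its $N_3$ observations.
The expected number of pulls of $j$ is thus at most
\begin{equation}\label{eq:reg}
\E[N_3]+\sqrt{\log n}+1+O(\log n)/n.
\end{equation}
Apply Lemma~\ref{lem:three}, and then let $m'\uparrow\mu_{i^\star}$.
By continuity of $\cK^+$, the policy is optimal.

It remains to check Property~\ref{P1}.
Consider two arms $(\nu,\rho_{m_0})$ with $m_0\in\cG_p$ and $\mu(\nu)\ge m_0+2^{-p}$.
Choose $m'<m$ in $(m_0,m_0+2^{-p})$, independently of $\nu$.
Neither~\eqref{eq:reg} nor the horizon from which it holds depends on $\nu$, and $\cG_p$ is finite.
Property~\ref{P1} therefore holds with $r(n,p)=O_p(\log n)$.\qed

\section{Characteristic times}\label{app:char}

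\subsection{Proof of Proposition~\ref{prop:d}}

\emph{(a)} Fix $m\in\cG_q$ with $\mu(\nu)<m<1-\eps$, and take $n$ large enough that $\E[S]>0$ for duels of $\cA^+$ on $(\nu,\rho_m)$.
Play duels until at least $u$ observations are consumed, which needs at most $u+n$ observations.
Let $F$ be the exponential of the total score, averaged over the randomness of the policy and the reference.
By optional stopping, $\E_{\lambda^{\otimes(u+n)}}[F]\le1$ whenever $\mu(\lambda)>m+\eps$.
Under $\nu$, Jensen's inequality and Wald's identity give $\E[\log F]\ge u\,\E[S]/\E[M]$.
Letting $u$, then $n$, then $q$ tend to infinity gives $d^+(\nu,m)\ge k^+(\nu,m)$.
Continuity extends this to all $\theta$, and $d^-$ is treated in the same way.

\emph{(b)} An e-variable for a family of distributions is a non-negative variable with expectation at most one under each of them.
We use the following theorem \cite{LRR25}: for every non-empty family and every distribution $P$, there is a $P$-almost surely positive e-variable $F^\star$ such that $\E_P[F/F^\star]\le1$ for all e-variables $F$.

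Fix $j\neq1$ and $\theta$.
The null for arm $1$ is $\{\lambda:\mu(\lambda)<\theta\}$, and the null for arm $j$ is $\{\lambda:\mu(\lambda)>\theta\}$.
Write $d_1:=d^-(\nu_1,\theta)$, $d_j:=d^+(\nu_j,\theta)$ and $L:=\log(1/\delta)$.
Work along a sequence of levels that realizes the limit point $x$, so that $\E[\tau_\delta]=O(L)$.
Fix $A,\eta>0$ and let $u:=\lceil AL\rceil$.
For $i\in\{1,j\}$, choose an e-variable $F_i$ on $v_i$ observations, with bounded logarithm and $\E_{\nu_i^{\otimes v_i}}[\log F_i]\ge v_i\max\{d_i-\eta,0\}$.

Give each of these two arms a list of $u$ observations, and run the algorithm for at most $u$ rounds.
Let $F$ be the product of
\[
\tfrac12+\tfrac1{2\delta}\mathbf 1\{\tau_\delta\le u,\ \text{output }1\}
\]
and of the values of $F_i$ on consecutive complete blocks of the unread part of each list.
If both arms follow null distributions, arm $1$ is not best, so $\E[F]\le1$.
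Under $\bnu$,
\begin{equation}\label{eq:low}
\E[\log F]\ge\Big(1-\delta-\frac{\E[\tau_\delta]}u\Big)L-\log2+\sum_{i\in\{1,j\}}\big(u(d_i-\eta)-(\E[N_i]+v_i)d_i\big).
\end{equation}

Let $\bar F$ be the average of $F$ over everything except the two lists.
Let $F_i^\star$ be given by the cited theorem for the $i$-th list and $P=\nu_i^{\otimes u}$.
Truncation and the definition of $d$ give $\E_{\bnu}[\log F_i^\star]\le ud_i$.
Integrating $\bar F$ over a null law of list $j$ gives an e-variable for list $1$.
Hence $\int(\bar F/F_1^\star)\,\mathrm d\nu_1^{\otimes u}$ is an e-variable for list $j$, and $\E_{\bnu}[F/(F_1^\star F_j^\star)]\le1$.
By Jensen's inequality, $\E_{\bnu}[\log F]\le u(d_1+d_j)$.

Combining this with~\eqref{eq:low} gives $x_1d_1+x_jd_j\ge1-O(1/A)-2A\eta$.
Let $\eta\to0$ and then $A\to\infty$.

\emph{(c)} Theorem~\ref{thm:asym} holds for any rate pair.
Appendix~\ref{app:conv} uses only that $\cK$ is a rate pair and that limit points are feasible.
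Part (b) provides the latter for $d$.\qed

\subsection{Proof of Proposition~\ref{prop:ratio}}

For Gaussian arms, the constraints in~\eqref{eq:T} read $1/x_1+1/x_j\le D_j^2/2$, where $D_j$ is the gap between the means.
The time $T^\star_{1/2}$ adds the constraint $x_1=\sum_{j\ne1}x_j$.
Rescale the gaps so that the minimizer for $T^\star$ has $x_1=1$, and let $\sigma:=\sum_{j\ne1}x_j$.
The optimal share of the best arm is at most $1/2$ \cite[Proposition 10]{BGK22}, so $\sigma\ge1$.

Let $a:=\sigma K/(K-1+\sigma)\ge1$ and $h:=1-1/a\ge 0$.
The allocation $x_1'=a$, $x_j'=x_j/(1+hx_j)$ satisfies $1/x_1'+1/x_j'=1+1/x_j$, so it is feasible.
By concavity,
\[
\sum_{j\ne1}x_j'\le\frac{\sigma}{1+h\sigma/(K-1)}=a.
\]
Increasing one $x'_j$ until equality holds shows that $T^\star_{1/2}\le2a$.
Therefore
\[
\frac{T^\star_{1/2}}{T^\star}\le\frac{2a}{1+\sigma}=\frac{2K}{K+\sigma+(K-1)/\sigma}\le\frac{2K}{(1+\sqrt{K-1})^2}.\qed
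\]

\end{document}
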